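\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbb{I}}

\begin{document}

\begin{center}
{\Large\textbf{The Minimax Cost of Approximate Bayesian Computation\\[1mm] with Partial Reseeding}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many simulator runs approximate Bayesian computation (ABC) needs when the user can keep part of the seed of a run and redraw the rest. The data have dimension $q$. We assume that the ABC bias has order $\alpha$ in the tolerance, that redrawing the seed beyond level $l$ spreads the output over the scale $2^{-l}$, and that larger displacements have a polynomial tail of index $\beta$. Over this class, the minimax cost of a posterior expectation with mean square error $\varepsilon^2$ has exact order $\varepsilon^{-2}|\log\varepsilon|^2$ if $\beta>q$, and $\varepsilon^{-2}|\log\varepsilon|^3$ if $\beta=q$. For $\beta<q$ it is $\varepsilon^{-2-(q-\beta)/\alpha}$ if $\beta\le\alpha$, and $(|\log\varepsilon|/\varepsilon)^{1+q/\beta}$ if $\beta>\alpha$. For $\beta>0$ these orders are attained by a multilevel branching algorithm that needs no derivatives and no mixing assumption. The lower bounds hold for all adaptive methods, with unrestricted choice of seeds.
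\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) is used for models that can be simulated but whose likelihood cannot be evaluated. One conditions on the simulated data falling within a tolerance $\epsilon$ of the observed data. If the data, or their summaries, have dimension $q$, an accepted simulation takes about $\epsilon^{-q}$ attempts. With a bias of order $\epsilon^\alpha$, rejection sampling therefore needs about $\varepsilon^{-2-q/\alpha}$ runs for a mean square error (MSE) of $\varepsilon^2$; see \cite{barber} for $\alpha=2$.

Multilevel Monte Carlo (MLMC) \cite{giles} often removes the extra cost of a discretization parameter. Jasra, Jo, Nott, Shoemaker and Tempone \cite{jasra} proposed applying it to the tolerance. They observed that the usual complexity theorem would follow from suitable couplings of consecutive ABC posteriors, and that such couplings are hard to sample. They used importance sampling instead, through the sequential Monte Carlo (SMC) method of \cite{beskos}, together with uniformly mixing Markov kernels. Other multilevel schemes for ABC appear in \cite{warne,warne2}. These works leave open which property of a simulator makes a multilevel gain possible, and how large the gain can be.

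We answer both questions, in the minimax sense, for a class of simulators defined by three assumptions. The seed is split into independent blocks, ordered from coarse to fine. Examples are the binary digits of uniform random numbers, a series of shrinking Gaussian increments, or the noise on shrinking time intervals. We assume that redrawing the blocks after the $l$-th spreads the output over the scale $2^{-l}$, that it moves the output further than $\lambda2^{-l}$ with probability $\mathcal{O}(\lambda^{-\beta})$, and that the bias has order $\alpha$. Theorem \ref{theo:main} gives the exact order of the optimal cost, logarithms included, for every $q$, $\alpha$ and $\beta$. The exponent of the cost is $2$ precisely when $\beta\ge q$. Below this threshold the curse of dimension returns gradually, and at $\beta=0$ no method improves on the order of rejection sampling.

Our algorithm belongs to the family of splitting methods \cite{kahn,glasserman,cerou}. The closest earlier works are \cite{prangle} and \cite{branch}. Prangle, Everitt and Kypraios \cite{prangle} apply rare event SMC to the seed of an ABC simulator, and derive a cost of order $\log^2(1/\epsilon)$ per sample under idealized assumptions on the sampler. Giles and Haji-Ali \cite{branch} price digital options by branching Brownian paths at geometrically spaced times, and control the variance through conditional probabilities as we do. The methods of \cite{meeds,graham} also act on the seed, but rely on optimization or derivatives. The case $\beta=0$ of our lower bound is an analogue of the classical bound for nonparametric estimation at a point \cite{stone}. To our knowledge, the threshold $\beta=q$, the lower bounds for $\beta>0$, and the retrospective step of the algorithm that matches them are new.

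Section \ref{sec:ml} gives the setting and the main theorem. Section \ref{sec:branch} describes the algorithm and derives the theorem from two propositions. Section \ref{sec:examples} checks the assumptions for several families of models, and Section \ref{sec:summary} discusses limitations. The propositions are proved in the appendix.

\section{Multilevel ABC}\label{sec:ml}

\subsection{ABC Approximation}

A \emph{seed} is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of independent blocks, with known laws on standard Borel spaces. A \emph{simulator} is a measurable map $\omega\mapsto(\theta,U)\in\Theta\times\mathbb{R}^q$ that returns a parameter and a data set. One evaluation of this map is a \emph{run}. Fix the observed data $y\in\mathbb{R}^q$ and a measurable $\varphi:\Theta\to[-1,1]$. Let $|\cdot|$ be the maximum norm and set
$$
\epsilon_l=2^{-l},\qquad B_l=\{u:|u-y|\le\epsilon_l\},\qquad
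\eta_l(\varphi)=\E[\varphi(\theta)\mid U\in B_l].
$$
The target is $\eta_\infty(\varphi)=\lim_l\eta_l(\varphi)$. It is the posterior expectation when the relevant densities are continuous at $y$.

Write $\F_l=\sigma(\omega_{1:l})$, with $\F_0$ trivial. A \emph{completion} of $\omega_{1:l}$ is a seed that keeps these blocks and draws the others afresh. Let $U^l$ be the data produced by such a completion. Thus $U$ and $U^l$ are independent and identically distributed given $\F_l$. For $\alpha>0$, $\beta\ge0$ and $K\ge1$, we make the following assumptions.

\begin{itemize}
\item[(\textbf{A1})] For all $l\ge0$ and $r>0$, almost surely
$$
\Prob(|U-y|\le r\mid\F_l)\le K(r/\epsilon_l)^q.
$$
\item[(\textbf{A2})] For all $l\ge1$, $r>0$ and $\lambda\ge1$,
$$
\Prob\big(|U-y|\le r,\ |U^l-U|>\lambda\epsilon_l\big)\le Kr^q\lambda^{-\beta}.
$$
\item[(\textbf{A3})] For all $l\ge0$, $\ \Prob(U\in B_l)\ge\epsilon_l^q/K$ and $|\eta_l(\varphi)-\eta_\infty(\varphi)|\le K\epsilon_l^\alpha$.
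\end{itemize}

Assumption (A1) says that the blocks after the $l$-th still randomize the output at scale $\epsilon_l$. Assumption (A2) says that, near the data, they seldom move it much further. For $\beta=0$ it follows from (A1), and so imposes nothing. Assumption (A3) is the usual bias condition. By Taylor expansion it holds with $\alpha=2$ if $U$ has a density $p$ with $p(y)>0$, and both $p(u)$ and $p(u)\E[\varphi(\theta)|U=u]$ are $C^2$ near $y$.

\subsection{The Optimal Cost}

A \emph{method} is a randomized algorithm that knows the law of the seed and $y,\varphi,q,\alpha,\beta,K$. It may run the simulator at any seeds it likes, chosen adaptively, and then returns an estimate of $\eta_\infty(\varphi)$. Let $\mathsf{C}(\varepsilon)$ be the infimum of the numbers $T$ with the following property. For every seed law, $y$ and $\varphi$, some method has MSE at most $\varepsilon^2$, and makes at most $T$ runs in expectation, on every simulator satisfying (A1--3).

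\begin{theorem}\label{theo:main}
Let $q\ge1$, $\alpha>0$, $\beta\ge0$ and $K\ge2^{\beta+1}$. As $\varepsilon\to0$,
$$
\mathsf{C}(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-2}|\log\varepsilon|^2, & \beta>q,\\[1mm]
\varepsilon^{-2}|\log\varepsilon|^3, & \beta=q,\\[1mm]
\varepsilon^{-2-(q-\beta)/\alpha}, & \beta<q,\ \beta\le\alpha,\\[1mm]
\big(|\log\varepsilon|/\varepsilon\big)^{1+q/\beta}, & \alpha<\beta<q,
\end{cases}
$$
with constants depending only on $q,\alpha,\beta,K$. The upper bound is attained by Algorithm \ref{alg} if $\beta>0$, and by rejection sampling if $\beta=0$. The lower bound already holds for a uniform seed on $[0,1]^m$, with $m=\mathcal{O}(|\log\varepsilon|)$, whose $l$-th block consists of the $l$-th binary digits of its coordinates.
\end{theorem}

The standard MLMC theorem assumes couplings with variance $\epsilon_l^\beta$ and cost $\epsilon_l^{-\zeta}$, and gives the cost $\varepsilon^{-2-(\zeta-\beta)/\alpha}$ when $\beta<\zeta$. The third line above has this form, with $\zeta=q$ and with the tail index in the role of the variance rate. The first line differs from its standard counterpart, since two logarithms remain however large $\beta$ is. It follows that no unbiased estimator, of the type in \cite{rhee} or any other, has variance and expected cost bounded over the class. Averaging such an estimator would give the cost $\mathcal{O}(\varepsilon^{-2})$.

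We do not use the analysis of \cite{jasra}, for the following reason. Proposition 3.1 of its arXiv version states that the normalized importance weights between consecutive levels are uniformly within $\mathcal{O}(\epsilon_l^2)$ of one. The proof takes $|y-u|$ to be bounded away from zero. Suppose instead that $U$ has a bounded density $p$, continuous and positive at $y$. For the product Cauchy kernel used there, the normalizing constant is then asymptotic to $p(y)(\pi\epsilon_l)^q$. Hence the normalized weight at $u=y$ tends to $2^q$. The case $\beta=0$ of Theorem \ref{theo:main} shows that, under (A1) and (A3) alone, no other choice of kernel or sampler can recover a gain in the worst case.

\section{Multilevel Branching for ABC}\label{sec:branch}

\subsection{Approach}

Fix integers $1\le J\le L$ and positive numbers $N_0,\dots,N_{L-1}$, and put $R_l=N_l\epsilon_l^{-q}$. Within the algorithm and its analysis, we merge the blocks $\omega_L,\omega_{L+1},\dots$ into one, so that $\omega_{1:L}$ is a complete seed. Define
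$$
\psi(\omega)=\epsilon_L^{-q}\varphi(\theta)\one\{U\in B_L\},\qquad Z(\varphi)=\E[\psi],
$$
so that $\eta_L(\varphi)=Z(\varphi)/Z(1)$.

A \emph{particle} $(x,l,W)$ consists of a prefix $x=\omega_{1:i}$, a \emph{level} $l\le i$ and a weight $W$. We call $i$ its \emph{depth}. The level records how close to the data the prefix has been seen to come.

\begin{algorithm}[H]
Start with the particle $(\emptyset,0,1)$. Process each particle $(x,l,W)$ of depth $i<L$ as follows.
\begin{enumerate}
\item Run the simulator on a Poisson$(WR_l)$ number of independent completions of $x$. Discard those whose output is not in $B_{l+1}$.
\item For each remaining completion $\omega'$, with output $U'$, take $k=i+1,\dots,\min(L,l+J)$ in turn.
\begin{enumerate}
\item Create the particle $(\omega'_{1:k},\,l',\,1/R_l)$, where $l'=\max\{n\le k:U'\in B_n\}$.
\item Unless $k$ is the last value in its range, make a test run on a fresh completion of $\omega'_{1:k}$. If its output is in $B_{l+1}$, leave the loop over $k$.
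\end{enumerate}
\end{enumerate}
Let $\widehat Z(\varphi)$ be the sum of $W\psi$ over the particles of depth $L$. Return $\widehat\eta=\widehat Z(\varphi)/\widehat Z(1)$, with $0/0=0$.
\caption{Multilevel branching ABC}\label{alg}
\end{algorithm}

Step 2 is the retrospective step. Ordinary splitting would extend a prefix one block at a time, testing after each block, until a test landed in $B_{l+1}$. It could spend up to $L$ runs on an extension that never succeeds. We make one complete run, and only when it succeeds do we search backwards for the depth at which the success was decided. The search resembles the shrinkage step of slice sampling \cite{neal}, but it keeps every prefix that it visits. Keeping them all reproduces, in expectation, the law of the first successful depth.

\subsection{Some Analysis}

Set
$$
v_l=\sum_{j=1}^{\min(J,L-l)}2^{(q-\beta)j},\qquad 0\le l<L.
$$

\begin{prop}\label{prop:upper}
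Assume (A1), and (A2) for $l<L$, with $\beta>0$. There is a $C$, depending only on $q$ and $\beta$, such that for any measurable $\varphi$ with $|\varphi|\le1$:
\begin{enumerate}
\item[(i)] $|\E[\widehat Z(\varphi)]-Z(\varphi)|\le CK(L-J)2^{-\beta J}$;
\item[(ii)] $\mathbb{V}\mathrm{ar}[\widehat Z(\varphi)]\le CK^2\sum_{l=0}^{L-1}v_l/N_l$;
\item[(iii)] the expected number of runs is at most $CK\sum_{l=0}^{L-1}N_l$.
\end{enumerate}
\end{prop}

In particular, for $J=L$, $\widehat Z(1)$ is a non-negative unbiased estimate of $Z(1)$.

We now deduce the upper bound of Theorem \ref{theo:main}. We have $|\widehat\eta|\le1$ and
$$
\widehat\eta-\eta_L(\varphi)=\frac{\widehat Z(\varphi)-Z(\varphi)+\widehat\eta\,\{Z(1)-\widehat Z(1)\}}{Z(1)},
$$
where $Z(1)\ge1/K$ by (A3). Take $N_l=N\sqrt{v_l}$ and write $\Lambda=\sum_{l<L}\sqrt{v_l}$. The root MSE is then at most
$$
K\epsilon_L^\alpha+2CK^2(L-J)2^{-\beta J}+2K^2(C\Lambda/N)^{1/2}.
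$$
Let $L$ be the least integer for which the first term is at most $\varepsilon/3$, so that $2^L\asymp\varepsilon^{-1/\alpha}$. Choose $N$ to make the third term equal to $\varepsilon/3$. The expected cost is at most a constant times $K^5\Lambda^2\varepsilon^{-2}$.

The second term vanishes when $J=L$. With this choice,
$$
\Lambda=\mathcal{O}(L)\ \text{ if }\beta>q,\qquad
\Lambda=\mathcal{O}(L^{3/2})\ \text{ if }\beta=q,\qquad
\Lambda=\mathcal{O}(2^{(q-\beta)L/2})\ \text{ if }\beta<q.
$$
This gives the first three lines of the theorem for $\beta>0$. If $\alpha<\beta<q$, let $J$ be the least positive integer with $2CK^2L2^{-\beta J}\le\varepsilon/3$. Then $2^{\beta J}\asymp L/\varepsilon$, and $J\le L$ for small $\varepsilon$. Now $\Lambda=\mathcal{O}(L2^{(q-\beta)J/2})$, which gives the fourth line.

For $\beta=0$, let $\widehat Z(\varphi)$ be the average of $\psi$ over $N$ independent runs. It is unbiased, with variance at most $K\epsilon_L^{-q}/N$. The same ratio identity gives the cost $\mathcal{O}(\varepsilon^{-2-q/\alpha})$.

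\subsection{A Lower Bound}

The hard simulators write the binary digits of $U$ one at a time, and occasionally redraw the last $j$ of them. Under an alternative, these redraws slightly favour the data. The small changes at different levels add up in the posterior, whereas a single run is informative about only a bounded number of levels on average. This leads to the following result.

\begin{prop}\label{prop:lower}
Let $K\ge2^{\beta+1}$. There are $M,c_0>0$, depending only on $\beta$, such that the following holds for small $\varepsilon$. Let $L$ be the largest integer with $2^{-\alpha L}\ge M\varepsilon$. Let $\mathcal{J}\subseteq\{1,\dots,L\}$ be non-empty, with $\mathcal{J}=\{L\}$ if $\beta=0$, and suppose that
\begin{equation}\label{eq:admissible}
|\mathcal{J}|\,(L-j+1)\,2^{-\beta j}\ge M\varepsilon\qquad\text{for all }j\in\mathcal{J}.
\end{equation}
Then
$$
\mathsf{C}(\varepsilon)\ge c_0\,\varepsilon^{-2}\,|\mathcal{J}|^2\Big(\sum_{j\in\mathcal{J}}\frac{2^{(\beta-q)j}}{(L-j+1)^2}\Big)^{-1}.
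$$
The bound holds for the uniform seeds described in Theorem \ref{theo:main}.
\end{prop}

Four choices of $\mathcal{J}$ complete the proof of Theorem \ref{theo:main}.
\begin{itemize}
\item If $\beta>q$, take $\mathcal{J}=\{1\}$. The bound has order $\varepsilon^{-2}L^2$.
\item If $\beta=q$, take $\mathcal{J}=\{1,\dots,\lfloor L\min(1/2,\alpha/q)\rfloor\}$. Then $2^{-\beta j}\ge2^{-\alpha L}$ on $\mathcal{J}$, so \eqref{eq:admissible} holds. The bound has order $\varepsilon^{-2}L^3$.
\item If $\beta<q$ and $\beta\le\alpha$, take $\mathcal{J}=\{L\}$. The bound has order $\varepsilon^{-2}2^{(q-\beta)L}$.
\item If $\alpha<\beta<q$, put $a=(1-\alpha/\beta)/2$. Take $\mathcal{J}=\{j\}$, where $j$ is the largest integer with $aL2^{-\beta j}\ge M\varepsilon$. Then $j/L\to\alpha/\beta$, so eventually $L-j+1\ge aL$ and \eqref{eq:admissible} holds. The bound has order $\varepsilon^{-2}L^2(L/\varepsilon)^{(q-\beta)/\beta}=(L/\varepsilon)^{1+q/\beta}$.
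\end{itemize}

\section{Examples}\label{sec:examples}

The next criterion is convenient for checking (A1--2). Throughout this section (A3) is a separate assumption, and the conclusions are upper bounds on the cost.

\begin{prop}\label{prop:envelope}
Let $\beta>0$, and suppose that $U$ has a density bounded by $A$. Suppose also that for each $l\ge1$ there is an $\F_l$-measurable $\mu_l\in\mathbb{R}^q$ such that, given $\F_l$, $U$ has a density bounded by
$$
A\epsilon_l^{-q}\big(1+|u-\mu_l|/\epsilon_l\big)^{-q-\beta}.
$$
Then (A1--2) hold at every $y$, with $K$ depending only on $A,q,\beta$.
\end{prop}

\subsection{Simulators with Gaussian Seeds}

Let $U=F(X)$, where $X$ is standard Gaussian on $\mathbb{R}^m\times\mathbb{R}^q$ and $\theta$ is any measurable function of $X$. Write $X=\sqrt3\sum_{l\ge1}2^{-l}\omega_l$, with independent standard Gaussian blocks. Given $\F_l$, we have $X=X_l+\epsilon_l(\Xi,V)$, where $X_l$ is the $l$-th partial sum and $(\Xi,V)$ is standard Gaussian. Suppose that, in Euclidean norms, $F$ is $A$-Lipschitz and
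\begin{equation}\label{eq:expand}
\|F(z,v)-F(z,v')\|\ge\|v-v'\|/A\qquad\text{for all }z,v,v'.
\end{equation}
The algorithm does not need to know which inputs satisfy \eqref{eq:expand}.

Put $\zeta=F(X_l+\epsilon_l(\Xi,0))$ and $\mu_l=\E[\zeta|\F_l]$. Given $\F_l$ and $\Xi$, the map $V\mapsto U$ is bi-Lipschitz, so $U$ has a density bounded by
$$
(A/\epsilon_l)^q\exp\{-|u-\zeta|^2/(2A^2\epsilon_l^2)\}.
$$
Gaussian concentration gives $\Prob(|\zeta-\mu_l|>\lambda\epsilon_l\mid\F_l)\le2q\,e^{-\lambda^2/(2A^2)}$. Splitting according to whether $|\zeta-\mu_l|\le|u-\mu_l|/2$ shows that Proposition \ref{prop:envelope} applies for every $\beta$. The cost is therefore $\mathcal{O}(\varepsilon^{-2}|\log\varepsilon|^2)$ for every $q$, with a constant that depends on $F$ and $m$ only through $A$ and (A3). This covers the linear Gaussian state-space model of \cite{jasra}, with $V$ the observation noise, and its nonlinear Lipschitz versions satisfying \eqref{eq:expand}.

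For almost all data, (A2) can be replaced by a moment bound.

\begin{prop}\label{prop:moment}
Let $\beta>0$, and suppose that $\sup_{l\ge1}\epsilon_l^{-\beta}\E|U^l-U|^\beta<\infty$. Then, for Lebesgue almost every $y$ at which (A1) and (A3) hold, Algorithm \ref{alg} attains the order in Theorem \ref{theo:main} up to a power of $|\log\varepsilon|$.
\end{prop}

For locally Lipschitz $F$ and $\beta\ge1$, the Maurey--Pisier inequality \cite{pisier}, applied given $\F_l$, yields $\E|U^l-U|^\beta\le C\epsilon_l^\beta\,\E\|\nabla F(X)\|^\beta$, where $C$ depends only on $q$ and $\beta$. Thus, under (A1) and (A3), a finite $q$-th moment of the gradient gives the Monte Carlo rate up to logarithms, for almost all data.

\subsection{Diffusions and Stable Processes}

Let $U=Y_1$, where, given $\theta$, $Y$ is a Markov process in $\mathbb{R}^q$. Suppose that for some $\nu>0$ its transition densities satisfy
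\begin{equation}\label{eq:heat}
p^\theta_t(x,u)\le At^{-q/\nu}\big(1+|u-x|\,t^{-1/\nu}\big)^{-q-\beta},\qquad 0<t\le1,
\end{equation}
uniformly in $\theta$. Put $t_l=1-2^{-\nu l}$. Let $\omega_l$ be the randomness that advances the process from $t_{l-1}$ to $t_l$, and include $\theta$ and $Y_0$ in $\omega_1$. Proposition \ref{prop:envelope} applies with $\mu_l=Y_{t_l}$. A completion is then simply a restart from a stored state.

For uniformly elliptic diffusions with bounded H\"older coefficients, \eqref{eq:heat} holds with $\nu=2$ and every $\beta$ \cite{friedman}. For isotropic stable processes of index $\nu<2$, with scale bounded above and below, it holds with $\beta=\nu$ \cite{blumenthal}. Take $\alpha=2$ in the stable case. The cost is then $\mathcal{O}(\varepsilon^{-2}|\log\varepsilon|^2)$ if $q=1<\nu$, and $\mathcal{O}(\varepsilon^{-2-(q-\nu)/2})$ if $q\ge2$. Rejection sampling has order $\varepsilon^{-2-q/2}$.

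\section{Summary}\label{sec:summary}

Under (A1--3), the optimal cost of ABC is governed by how the tail index of the response to reseeding compares with the dimension of the data. One branching algorithm attains this cost whenever $\beta>0$.

The result has several limits. The lower bound is for the worst case in the class, and a particular model, or a better decomposition of its seed, may be cheaper. The constants can grow exponentially with $q$, so a long time series would require the algorithm to be combined with filtering. Assumption (A1) is uniform over prefixes, which can fail for simulators that are nearly deterministic on part of the seed space. Finally, each run has unit cost here. It would be useful to know the optimal order when the simulator must itself be discretized.

\appendix

\section{Proof of Proposition \ref{prop:upper}}

\begin{proof}
We first identify the mean behaviour of the particles with a Markov chain, and then prove the three bounds.

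\medskip\noindent\textbf{A reference chain.}
Take one seed $\omega$, with output $U$. Let $U^1,\dots,U^{L-1}$ come from completions of its prefixes that are independent given $\omega$, and put $U^L=U$. Set $\tau_0=0$ and
$$
\tau_l=\min\{k:\ l\le k\le L,\ U^k\in B_l\},\qquad 1\le l\le L,
$$
with $\min\emptyset=\infty$. These are non-decreasing in $l$, and they are stopping times for $\mathcal{H}_k=\sigma(\omega_{1:k},U^1,\dots,U^k)$.

A \emph{state} $\xi=(x,l)$ is a particle without its weight, and $i(\xi)$ is its depth. Define a chain that starts at $\xi_0=(\emptyset,0)$. From $(\omega_{1:i},l)$ with $i<L$, find the first $k>i$ with $U^k\in B_{l+1}$. If there is no such $k\le\min(L,l+J)$, the chain is killed. Otherwise it moves to $(\omega_{1:k},l')$, where $l'=\max\{n\le k:U^k\in B_n\}\ge l+1$. The chain stops on reaching depth $L$. Given $\mathcal{H}_i$, the later blocks and outputs depend on the past only through $\omega_{1:i}$. So the chain is Markov, with a sub-Markov kernel $Q$.

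Whenever the chain is at level $l<L$ and depth $i$, we have
\begin{equation}\label{eq:sandwich}
\tau_l\le i<\tau_{l+1}.
\end{equation}
This is clear at $\xi_0$. If it holds at one state, then the next depth is $k=\tau_{l+1}$. The definition of $l'$ gives $\tau_{l'}\le k$ and, if $l'<L$, $\tau_{l'+1}\neq k$. Since $\tau_{l'+1}\ge\tau_{l+1}=k$, \eqref{eq:sandwich} holds at the next state.

\medskip\noindent\textbf{The retrospective identity.}
Fix $\xi=(x,l)$ of depth $i<L$. Let $\mathcal{D}$ be the set of states created from a single completion of $x$, which is empty if that completion is discarded. For non-negative or bounded $f$, we claim that
\begin{equation}\label{eq:retro}
\E\sum_{\xi'\in\mathcal{D}}f(\xi')=Qf(\xi).
\end{equation}
Write $p_n=\Prob(U\in B_{l+1}|\F_n)$ and $l'(k,u)=\max\{n\le k:u\in B_n\}$. A state of depth $k$ is created exactly when the completion lands in $B_{l+1}$ and the tests at depths $i+1,\dots,k-1$ all fail. The left side of \eqref{eq:retro} is therefore
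$$
\sum_{k=i+1}^{\min(L,l+J)}\E\Big[f\big(\omega_{1:k},l'(k,U)\big)\,\one\{U\in B_{l+1}\}\prod_{i<n<k}(1-p_n)\ \Big|\ \omega_{1:i}=x\Big].
$$
The right side is the same expression with $U^k$ in place of $U$. The product is $\F_k$-measurable, and $U$ and $U^k$ have the same law given $\F_k$. This proves \eqref{eq:retro}.

A particle of weight $W$ launches $WR_l$ completions on average, and its children have weight $1/R_l$. Induction over generations, of which there are at most $L$, now gives
\begin{equation}\label{eq:many}
\E\sum_{\text{particles}}Wf(\xi)=\E\sum_nf(\xi_n),
\end{equation}
where the last sum runs over the states visited by the chain.

\medskip\noindent\textbf{A tail bound.}
For $0\le l<L$ and $j\ge0$,
\begin{equation}\label{eq:tail}
\epsilon_L^{-q}\,\Prob(U\in B_L,\ \tau_{l+1}>l+j)\le4^\beta K2^{-\beta j}.
\end{equation}
For $j\le2$ this follows from (A1) at level $0$. For $j>2$, note that $\tau_{l+1}\le L$ whenever $U\in B_L$. So the event is empty unless $l+j<L$. In that case it implies $U^{l+j}\notin B_{l+1}$, and hence
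$$
|U^{l+j}-U|>\epsilon_{l+1}-\epsilon_L\ge\epsilon_{l+2}=2^{j-2}\epsilon_{l+j}.
$$
Now (A2) gives \eqref{eq:tail}.

\medskip\noindent\textbf{Proof of (i).}
By \eqref{eq:many}, $\E[\widehat Z(\varphi)]=\E[\psi\,\one\{\text{the chain is not killed}\}]$. On $\{U\in B_L\}$, killing requires $\tau_{l+1}>l+J$ for some $l<L-J$. Sum \eqref{eq:tail} over these $L-J$ values of $l$.

\medskip\noindent\textbf{Proof of (ii).}
Let $h(\xi)$ be the expected final value of $\psi$ for the chain started at $\xi$, with value zero if it is killed. Then $h=Qh$ below depth $L$, and $h=\psi$ at depth $L$. For $\xi=(x,l)$ of depth $i$, (A1) gives
$$
|h(\xi)|\le g(\xi):=\epsilon_L^{-q}\Prob(U\in B_L\mid\omega_{1:i}=x)\le K2^{qi}.
$$
At $i=L$ the last inequality is trivial.

Sum $Wh$ over the particles of generation $n$ and the earlier particles of depth $L$. By \eqref{eq:retro}, these sums form a martingale that starts at $h(\xi_0)$ and ends at $\widehat Z(\varphi)$. Given the past, the particles of one generation make independent compound Poisson contributions. That of $(x,l,W)$ has variance
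$$
\frac{W}{R_l}\,\E\Big[\Big(\sum_{\xi'\in\mathcal{D}}h(\xi')\Big)^2\Big].
$$
The states in $\mathcal{D}$ have distinct depths, so
$$
\Big(\sum_{\xi'\in\mathcal{D}}h(\xi')\Big)^2
\le2\sum_{\xi'\in\mathcal{D}}g(\xi')\sum_{k\le i(\xi')}K2^{qk}
\le4K\sum_{\xi'\in\mathcal{D}}2^{q\,i(\xi')}g(\xi').
$$
Apply \eqref{eq:retro} and then \eqref{eq:many}. The chain visits each level $l$ at most once, and by \eqref{eq:sandwich} its next depth is $\tau_{l+1}$. Moreover $\Prob(U\in B_L|\mathcal{H}_k)=\Prob(U\in B_L|\F_k)$. Therefore
$$
\mathbb{V}\mathrm{ar}[\widehat Z(\varphi)]\le4K\sum_{l=0}^{L-1}\frac1{R_l}\sum_{j=1}^{\min(J,L-l)}2^{q(l+j)}\,\epsilon_L^{-q}\,\Prob(U\in B_L,\ \tau_{l+1}=l+j).
$$
Using \eqref{eq:tail} with $j-1$ in place of $j$, this is at most $4\cdot8^\beta K^2\sum_lv_l/N_l$.

\medskip\noindent\textbf{Proof of (iii).}
A particle launches $WR_l$ completions on average. By \eqref{eq:retro} with $f=1$, it has at most $WR_l$ children on average, and there is at most one test per child. By \eqref{eq:many} and \eqref{eq:sandwich}, the expected number of runs is at most
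$$
2\sum_{l=0}^{L-1}R_l\,\Prob(\tau_l\le L).
$$
The term $l=0$ is $2N_0$. For $l\ge1$, the pair $(U,U^k)$ is exchangeable, so (A1--2) give
\begin{align*}
\Prob(\tau_l\le L)&\le\Prob(|U-y|\le2\epsilon_l)+\sum_{k=l}^{L-1}\Prob\big(U^k\in B_l,\ |U^k-U|>\epsilon_l\big)\\
&\le K\epsilon_l^q\Big(2^q+\sum_{j\ge0}2^{-\beta j}\Big).
\end{align*}
Since $R_l\epsilon_l^q=N_l$, (iii) follows.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Take $y=0$, $\Theta=\{0,1\}$ and $\varphi(\theta)=\theta$. We construct two random simulators that satisfy (A1--3), have well separated posteriors, and are hard to tell apart.

\medskip\noindent\textbf{Parameters.}
If $\beta>0$, put $c=\min\{1/2,(2\sum_{j\ge1}j2^{-\beta j})^{-1}\}$. For $1\le j\le L$, let $w_j$ be $c2^{-\beta j}$ rounded down to a power of two. If $\beta=0$, put $c=w_L=1/2$ and $w_j=0$ for $j<L$. In both cases $w_j>c2^{-\beta j}/2$ on $\mathcal{J}$, and
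\begin{equation}\label{eq:w}
\sum_{j=1}^L\min(j,L-j+1)\,w_j\le1/2.
\end{equation}
Put $\Delta=640\varepsilon$ and $M=2560/c$, and assume $\Delta\le1/4$. For $j\in\mathcal{J}$, let $t_j$ be
$$
\frac{\Delta}{|\mathcal{J}|(L-j+1)w_j}
$$
rounded down to a power of two. Put $t_j=0$ for other $j$. By \eqref{eq:admissible}, $t_j\le1/2$. Define
$$
\delta_l=\sum_{j\le l}w_jt_j,\qquad\kappa=\sum_jw_j2^{-qj}t_j^2.
$$
Then
\begin{equation}\label{eq:params}
\frac\Delta2<\sum_{l=1}^L\delta_l\le\Delta,\qquad
\kappa\le\frac{2\Delta^2}{c|\mathcal{J}|^2}\sum_{j\in\mathcal{J}}\frac{2^{(\beta-q)j}}{(L-j+1)^2}.
\end{equation}
It suffices to prove that $\mathsf{C}(\varepsilon)\ge1/(100\kappa)$.

\medskip\noindent\textbf{Two processes.}
A \emph{digit} is an element of $\{0,1\}^q$. We define laws $\Prob_0$ and $\Prob_1$ for a growing string of digits. A fair coin $\theta$ is drawn at the start of step $1$. Step $l$, for $1\le l\le L$, has three parts.
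\begin{enumerate}
\item[(a)] Append a uniform digit.
\item[(b)] Independently of the past, draw $S_l\in\{0,\dots,l\}$, with $\Prob(S_l=j)=w_j$ for $1\le j\le l$.
\item[(c)] Redraw the last $S_l$ digits uniformly.
\end{enumerate}
There is one exception, and only under $\Prob_1$. Let $O_{l,j}$ be the event that, after (a), the first non-zero digit is in position $l-j+1$. Suppose that $\theta=1$, $S_l=j\ge1$ and $O_{l,j}$ occurs. Then in (c) the word $(0,\dots,0)$ has probability $(1+t_j)2^{-qj}$, and the word $(\mathbf{1},0,\dots,0)$ has probability $(1-t_j)2^{-qj}$. Here $\mathbf{1}$ is the digit with all entries one. Other words keep probability $2^{-qj}$.

After step $L$, uniform digits are appended and nothing is redrawn. The output is $U=\sum_k2^{-k}d_k\in[0,1]^q$, where $(d_k)$ is the final string.

A redraw of length $j$ at step $n$ reaches a position at most $k$ only if $j\le n\le\min(L,k+j-1)$. Hence, by \eqref{eq:w} and a union bound,
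\begin{equation}\label{eq:reach}
\Prob(\text{some redraw at a step }n\ge k\text{ reaches a position}\le k)\le1/2.
\end{equation}
Since the lengths are independent of the past, this also holds for the remaining steps given any history.

\medskip\noindent\textbf{The simulators.}
Let the blocks be uniform on $\{0,1\}^m$, so that the prefixes form a tree in which each node has $2^m$ children. Label each node of depth $l\le L$ with an outcome of step $l$, namely the new digit, the length, the redrawn word and, for $l=1$, the coin.

All transition probabilities are multiples of $2^{-m}$ for some $m=\mathcal{O}(|\log\varepsilon|)$. We can therefore give the children of each node labels in exactly the proportions prescribed by $\Prob_b$, $b\in\{0,1\}$, given the labels above them. Arrange these labels in uniformly random order, independently at each node. Beyond depth $L$, take the new digit to be the first $q$ bits of the block.

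For \emph{every} arrangement, a random seed generates the process $\Prob_b$, and a completion of $\omega_{1:l}$ continues that process from step $l$.

\medskip\noindent\textbf{Densities.}
Fix $\theta$. Let $f$ be the density of the string after part (a) of step $l$, relative to the uniform law. Let $\Pi_j$ average over the last $j$ digits. The density after the step is
\begin{equation}\label{eq:density}
f'=\Big(1-\sum_{j\le l}w_j\Big)f+\sum_{j\le l}w_j\Big\{\Pi_jf+b\,\theta\,t_j\,\chi_j\,\Pi_j(f\one_{O_{l,j}})\Big\},
\end{equation}
where $\chi_j$ equals $1$ and $-1$ on the two exceptional words, and $0$ elsewhere. Thus both $\|f\|_\infty$ and $1+\|f-1\|_\infty$ grow by a factor of at most $1+\delta_l$ at step $l$. Together with \eqref{eq:params}, this has three consequences.
\begin{itemize}
\item Given $\theta$, the density of the string at any stage, and that of $U$, is within $e^\Delta-1\le2\Delta\le1/2$ of one.
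\item Given $\F_l$, the density of $U$ is at most $e^\Delta2^{ql}$.
\item Keeping only the term $S_n=j$ at step $n$ gives $\Prob_b(|U|\le r,\ S_n=j)\le\frac32e^\Delta w_jr^q\le2w_jr^q$.
\end{itemize}

\medskip\noindent\textbf{Verification of (A1--3).}
The second consequence gives (A1) with constant $2$, and hence (A2) if $\beta=0$.

Let $\beta>0$ and $2^k\le\lambda<2^{k+1}$. If $|U^l-U|>\lambda\epsilon_l$, then $k<l$ and the two strings differ among their first $l-k$ digits. So one of the two continuations has a redraw, at a step $n>l$, that reaches a position at most $l-k$. For a given length $j$, there are at most $(j-k)_+$ such steps.

For the continuation that produces $U$, the probability of a given pair $(n,j)$ jointly with $|U|\le r$ is at most $2w_jr^q$. The same bound holds for the other continuation, whose lengths are independent of $U$. The probability in (A2) is thus at most
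$$
4r^q\sum_{j>k}(j-k)w_j\le2\cdot2^{-\beta k}r^q\le2^{\beta+1}\lambda^{-\beta}r^q.
$$

For (A3), the first consequence gives $\Prob_b(U\in B_l)\ge\epsilon_l^q/2$. Under $\Prob_0$, $\eta_l(\varphi)=1/2$ for all $l$. Under $\Prob_1$,
$$
\eta_l(\varphi)=\frac{a_l}{1+a_l},\qquad a_l=\epsilon_l^{-q}\,\Prob_1(U\in B_l\mid\theta=1),\qquad|a_l-1|\le2\Delta.
$$
We have $a_l=a_L$ for $l\ge L$, so the bias vanishes there. For $l<L$ it is at most $\frac49\cdot4\Delta\le2\epsilon_l^\alpha$, because $\epsilon_L^\alpha\ge M\varepsilon\ge\Delta$. All the simulators therefore satisfy (A1--3).

\medskip\noindent\textbf{Separation of the posteriors.}
Condition on $\theta=1$, and change the rule from $\Prob_0$ to $\Prob_1$ one step at a time, starting with step $1$. Changing step $l$ increases the probability that the string is zero after step $L$ by
$$
\sum_{j\le l}\Prob_1(O_{l,j}\mid\theta=1)\,w_jt_j2^{-qj}\,(\pi_l-\pi_{l,j}).
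$$
Here $\pi_l$ is the $\Prob_0$-probability of ending at zero from the zero string of length $l$. Similarly, $\pi_{l,j}$ is that probability from the string whose only non-zero digit is $\mathbf{1}$ in position $l-j+1$.

Continue these two strings with the same randomness. The second ends at zero only if the first does. By \eqref{eq:reach}, with probability at least $1/2$ no later redraw reaches a position at most $l$. Given this event, the first string ends at zero with probability $2^{-q(L-l)}$, and the second never does. So $\pi_l-\pi_{l,j}\ge\frac122^{-q(L-l)}$.

The lower bound on the density gives
$$
\Prob_1(O_{l,j}\mid\theta=1)\ge\tfrac12(1-2^{-q})2^{-q(l-j)}\ge\tfrac142^{-q(l-j)}.
$$
Summing over $l$, we obtain $a_L-1\ge\frac18\sum_l\delta_l\ge\Delta/16$. As $a_L\le3/2$, the two values of $\eta_\infty(\varphi)$ differ by
\begin{equation}\label{eq:sep}
\frac{a_L-1}{2(1+a_L)}\ge\frac{\Delta}{80}=8\varepsilon.
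\end{equation}

\medskip\noindent\textbf{The information in one run.}
Strengthen the method by letting each run reveal all the labels on its path. Suppose for the moment that each newly revealed label is drawn independently from the transition law, instead of without replacement. Whatever seed is chosen, its path leaves the revealed part of the tree at some node, if at all. From there the new labels form a fresh continuation of the process.

Parts (a) and (b) have the same law under $\Prob_0$ and $\Prob_1$. Suppose that, after part (a) of step $l$, the first non-zero digit is in position $k$, and put $j=l-k+1$. The conditional Kullback--Leibler divergence of the rest of the step, of $\Prob_0$ from $\Prob_1$, is at most
$$
-w_j2^{-qj}\log(1-t_j^2)\le2w_j2^{-qj}t_j^2.
$$
If the string is zero after part (a), the divergence is zero.

Divide the fresh continuation into epochs. An epoch begins at the first step, not belonging to an earlier epoch, at which the string is non-zero after part (a). Let $k$ be the position of its first non-zero digit. The epoch ends with the first step whose redraw reaches a position at most $k$.

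During an epoch $k$ is constant, so each value of $j$ occurs at most once. The epoch therefore contributes at most $2\kappa$. By \eqref{eq:reach}, each epoch is followed by another with conditional probability at most $1/2$. The expected number of epochs is thus at most $2$, and one run contributes at most $4\kappa$. By the chain rule, the transcripts of any adaptive method that makes at most $T'$ runs have divergence at most $4\kappa T'$.

\medskip\noindent\textbf{Conclusion.}
Suppose that a method has MSE at most $\varepsilon^2$ and expected cost at most $T$ on all these simulators. We may assume that $T\le1/\kappa$, which is bounded by a power of $1/\varepsilon$.

Test $b=0$ against $b=1$ by comparing the estimate with the midpoint of the two targets. By \eqref{eq:sep}, each error probability is at most $1/16$. Stopping the method after $T'=\lceil16T\rceil$ runs adds at most $1/16$.

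The stopped method reveals at most $T'L$ labels, and at most $T'$ among the children of any one node. Sampling with and without replacement can therefore be coupled to agree, except with probability $T'^2L2^{-m}$. This is at most $1/16$ for a suitable $m=\mathcal{O}(|\log\varepsilon|)$.

In the independent model, each error probability is now at most $3/16$. The two transcripts are thus at total variation distance at least $5/8$, and Pinsker's inequality gives $4\kappa T'\ge3/4$. Since $\kappa\le\Delta$ tends to zero, $T\ge1/(100\kappa)$ for small $\varepsilon$.
\end{proof}

\section{Proofs of Propositions \ref{prop:envelope} and \ref{prop:moment}}

\begin{proof}[Proof of Proposition \ref{prop:envelope}]
Assumption (A1) is immediate. Below, $C$ denotes constants that depend only on $A,q,\beta$. Write $e_l(u-\mu_l)$ for the bound on the conditional density. Integrating it gives
\begin{equation}\label{eq:envtail}
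\Prob(|U-\mu_l|>\lambda\epsilon_l\mid\F_l)\le C\lambda^{-\beta},\qquad\lambda>0.
\end{equation}
Choose $\lambda_0$ so that the right side equals $1/2$. For $u\in\mathbb{R}^q$ and $R\ge\epsilon_l$,
$$
\Prob(|\mu_l-u|\le R)\le2\,\Prob\big(|U-u|\le(1+\lambda_0)R\big)\le CR^q.
$$
Summing over dyadic shells, we obtain, for $\lambda\ge1$,
\begin{equation}\label{eq:envshell}
\E\big[e_l(u-\mu_l)\,\one\{|u-\mu_l|>\lambda\epsilon_l/2\}\big]\le C\lambda^{-\beta}.
\end{equation}

If $|U^l-U|>\lambda\epsilon_l$, then $U$ or $U^l$ is further than $\lambda\epsilon_l/2$ from $\mu_l$. In the first case, integrate \eqref{eq:envshell} over $\{u:|u-y|\le r\}$. In the second, use conditional independence, \eqref{eq:envtail} and the bounded density of $U$. Each case contributes at most $Cr^q\lambda^{-\beta}$, which proves (A2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
The variable $G=\sum_{l\ge1}l^{-2}\epsilon_l^{-\beta}|U^l-U|^\beta$ is integrable, so $\E[G\,\one\{U\in\cdot\}]$ is a finite measure on $\mathbb{R}^q$. By the Hardy--Littlewood maximal inequality,
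$$
K(y)=\sup_{r>0}r^{-q}\,\E[G\,\one\{|U-y|\le r\}]
$$
is finite for almost every $y$. At such a point, Markov's inequality gives (A2) at level $l$ with constant $K(y)l^2$.

Choose $L=\mathcal{O}(|\log\varepsilon|)$ from (A3) as before. Proposition \ref{prop:upper} uses (A2) only for $l<L$, so it holds with $K$ replaced by $\max\{K,K(y)L^2\}$. With $L$ fixed, the cost bounds of Section \ref{sec:branch} are polynomial in this constant. They therefore increase by at most a power of $L$.
\end{proof}

\end{document}
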